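# Finite-size corrections to the joint min–max law and the Edwards–Anderson parameter of the circular 1/f-noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately infinite-size results describe the circular $1/f$-noise model with $M$ sites. We treat the glassy phase $\beta\ge\beta_0>1$ and the critical window $\beta-1=O((\ln M)^{-1/2})$. In both regimes we expand to first order in $1/\ln M$ the joint law of the two opposite free energies, centred and decorated by Gumbel variables. The correction is found by continuing the high-temperature law in the variable $Q=\beta+1/\beta$, in the glassy phase to $Q=2-3/(2\ln M)$. Consequently, for fixed $1<\beta<\infty$ the Edwards–Anderson parameter lies below its limit by $(3/(8\beta)+o(1))/\ln M$, and no affine normalisation of the extrema converges faster than $1/\ln M$. The proofs do not assume the freezing-duality conjecture.

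---

The circular model of Fyodorov and Bouchaud [2] is the basic solvable logarithmic random energy model. Cao and Le Doussal [1] predicted its joint min–max law and its Edwards–Anderson (EA) parameter in the limit $M\to\infty$. To test these predictions they had to extrapolate their data with empirical forms in $1/\ln M$. Whether this slow convergence is real, and what governs it, was left open.

The limits are now much better understood. The law of the partition function is known for $\beta\le1$ [3,4], and so is the EA parameter [4]. Convergence of the maximum [5] and freezing [6] hold for large classes of Gaussian fields, and the limit law of the maximum has been identified for circular $\beta$-ensembles [7,8]. These theorems give no finite-size correction.

The closest earlier work concerns trees. Ebert and van Saarloos [9] predicted that the shape of a Fisher–KPP front follows its instantaneous speed $2-3/(2t)$, and Graham [10] proved the resulting $1/t$ correction. We borrow the idea of an effective speed from them. Their methods rest on a differential equation, which the circular model lacks.

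This Letter obtains the correction for the lattice model of [1] itself, jointly for both extrema and in external potentials. We use cone decompositions [11], localisation by tilting [12], and a decomposition into shells in the spirit of [13]. The main new step shows that, up to a shift and an error $o(1/\ln M)$, the small scales enter through a single number.

***Model and main results.*** Let $M$ be even, $t=\ln M$ and $\mathbb T=\mathbb R/\mathbb Z$. The model is the centred Gaussian field on the points $x=j/M$ with

$$\mathbb E\,V(x)V(x')=\sum_{-M/2\le k<M/2,\ k\ne0}|k|^{-1}\cos2\pi k(x-x').$$

A *potential* is a function $f$ on $\mathbb T$ with $|f|\le1$ and Lipschitz constant at most $2\pi$. Set

$$F_\pm(f)=\frac1\beta\ln\sum_xe^{\beta(\pm V(x)+f(x))},\qquad y_\pm(f)=F_\pm(f)+\frac{g_\pm}\beta-\mathrm{const}.$$

Here $g_\pm$ are independent standard Gumbel variables, and the constant makes $\mathbb Ey_\pm(0)=0$. At $\beta=\infty$, $y_+(0)$ and $-y_-(0)$ are the centred maximum and minimum. Write

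$$P_{M,\beta}=\mathbb P\big(y_+(f_+)\le u_+,\ y_-(f_-)\le u_-\big).$$

For $\gamma<1$, define $P_\gamma$ in the same way at inverse temperature $\gamma$ and infinite size. The sums are then replaced by $\int e^{\gamma f}d\mathcal M^\pm_\gamma$, where $\mathcal M_\gamma^\pm$ are the multiplicative chaos measures of the field with covariance $-2\ln|2\sin\pi(x-x')|$ and of its negative. Put $Q=\gamma+1/\gamma$.

Fix $\beta_0>1$ and $\theta_0>0$. We consider two regimes, each with a number $\omega$.

- **Glassy phase:** $\beta\in[\beta_0,\infty]$, and $\omega=-3/2$.
- **Critical window:** $\beta=1+\theta/\sqrt t$ with $|\theta|\le\theta_0$, and

$$\omega=\omega(\theta)=\theta^2-\frac1{2\,(1-\sqrt\pi\,\theta e^{\theta^2}\operatorname{erfc}\theta)}.\tag{1}$$

Note that $\omega(0)=-1/2$ and $\omega(+\infty)=-3/2$.

**Theorem.** *There are bounded functions $P^{(0)},P^{(1)}$ of $(u_\pm,f_\pm)$ such that, for every $\sigma\in(1,11/10)$,*

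$$P_\gamma=P^{(0)}+(Q-2)P^{(1)}+O((Q-2)^\sigma)\qquad(\gamma\uparrow1),\tag{2}$$

$$P_{M,\beta}=P^{(0)}+\frac\omega t\,P^{(1)}+O(t^{-\sigma})\qquad(M\to\infty).\tag{3}$$

*The errors are uniform in $u_\pm$, in the potentials, and in $\beta$ within the two regimes. Every mixed moment of $(y_+(f_+),y_-(f_-))$ has a pair of expansions of the same form.*

Thus the finite system behaves as if $Q=2+\omega/\ln M$. In the glassy phase this value is below $2$, so it corresponds to no real temperature.

Let $q_{M,\beta}=\mathbb E|\langle e^{2\pi ix}\rangle|^2$ be the EA parameter, where $\langle\cdot\rangle$ is the Gibbs average. Write $F_\pm=F_\pm(0)$.

**Corollary.** *Let $\sigma\in(1,11/10)$. For fixed $\beta\in(1,\infty)$, and in the critical window,*

$$q_{M,\beta}=1-\frac1{2\beta}+\frac{\omega}{4\beta\ln M}+O(t^{-\sigma}).\tag{4}$$

*In both regimes the $j$-th cumulant of $F_\pm$, $j\ge2$, equals*

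$$(j-1)!\,\zeta(j)\Big(2-\beta^{-j}+\frac{j^2\omega}{\ln M}\Big)+O(t^{-\sigma}),\tag{5}$$

*and there are absolute constants $\Sigma_0,\Sigma_1$ with*

$$\operatorname{Cov}(F_+,F_-)=\Sigma_0+\frac{\omega\Sigma_1}{\ln M}+O(t^{-\sigma}).\tag{6}$$

*Finally, for some $c>0$ and all large $M$,*

$$\inf_{a\in\mathbb R,\ b>0}\ \sup_u\big|\mathbb P(\max V\le u)-\mathbb P(g_++g_-\le a+bu)\big|\ge\frac c{\ln M}.\tag{7}$$

For example, $q_{M,1}=\frac12-\frac{1+o(1)}{8\ln M}$ and $\operatorname{Var}(\max V)=\frac{\pi^2}3-\frac{\pi^2+o(1)}{\ln M}$. By (4) and (7), the error in the EA formula and in the joint law of [1] cannot be improved to $o(1/\ln M)$.

Besides standard Gaussian and martingale inequalities and the basic theory of subcritical chaos [14], we use two results.

**(A)** [5, Theorem 1.2] Suppose centred Gaussian vectors $(\phi_j)_{j\le N}$ have covariance $2\ln(N/\max(1,|j-j'|))+O(1)$. Then $\max\phi-2\ln N+\frac32\ln\ln N$ is tight.

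**(B)** [3, Theorem 1.1; 4, Corollary 2.3] For $\gamma<1$, $\mathcal M^+_\gamma(\mathbb T)$ has the law of $\mathcal E^{-\gamma^2}/\Gamma(1-\gamma^2)$, with $\mathcal E$ standard exponential. The EA parameter of the normalised measure is $\gamma^2/(1+\gamma^2)$.

***Decomposition in scales.*** From now on $t$ is a large parameter, and

$$\ell=\lceil\ln^2t\rceil,\qquad L=\ell^2,\qquad h=(\ln t)^{2/3},\qquad s=\lceil t^{4/5}\rceil .$$

A quantity is *negligible* if it is $O(t^{-A})$ for every $A$. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability. We write $A\lesssim B$, or $A=\tilde O(B)$, for $|A|\le t^{o(1)}B$.

For $0<d\le\frac12$,

$$-2\ln\sin\pi d=2\int_0^{1/2}(b-d)_+\,\frac{\pi^2\,db}{\sin^2\pi b}.$$

Define $b_r$ by $r=\int_{b_r}^{1/2}\pi^2b\sin^{-2}(\pi b)\,db$. Then $e^rb_r$ tends to a positive constant. Let $\mathcal W$ be white noise on $\mathbb T\times\mathbb R_+$ with intensity $2\,dx\,dr/b_r$, and put

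$$X_r(x)=\mathcal W\{(x',r'):\ r'\le r,\ |x'-x|<b_{r'}/2\}.$$

For each $x$, this is a Brownian motion in $r$ with variance $2r$. The field $X=X_\infty$ is the continuum field plus the independent Gaussian constant $\int X$. That constant differs from $\bar X=\int X_\ell$ by a Gaussian of variance $O(e^{-\ell})$, and $|\bar X|\le h/4$ w.o.p.

We have $\mathbb E(X_r(x)-X_r(x'))^2\le Ce^r|x-x'|$. The Dudley and Borell inequalities therefore give, w.o.p. and for all integers $r\le t^2$,

$$|X_r(x)-X_r(x')|\le e^{-\ell/3}\quad\text{whenever }|x-x'|\le Ce^{-r-\ell}.\tag{8}$$

They also show that on a given arc of length $O(e^{-r})$, the oscillation of $X_r$ is at most $\ell$ w.o.p.

We now localise $V$. Up to one Fourier mode of variance $2/M$, it equals $D*X-\int X$, where $D=\sum_{|k|<M/2}e^{2\pi ikx}$. Let $T=\lceil t\rceil-\ell$. Let $\rho$ be smooth and even, supported in $[-\frac12,\frac12]$, with $\rho(0)=1$. Set

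$$U=X_T+\big(D\,\rho(\cdot/b_T)\big)*(X-X_T).$$

The second term at $x$ uses only noise with $r>T$ within distance $b_T$ of $x$.

The windowed kernel has Fourier coefficients $\mathbf 1_{|k|<M/2}+O((1+b_T||k|-M/2|)^{-2})$. The spectral density of $X_T$ is at most $Ce^T/k^2$, and that of $X-X_T$ is at most $\min(1/|k|,Cb_T)$. Summing over $k$ shows that $V-(U-\bar X)$ has variance $O(e^{-\ell})$. Hence its maximum modulus over the lattice is negligible w.o.p. Also $U$, like $V$, has covariance $2\min(t,-\ln|x-x'|)+O(1)$.

***Three partition functions and a reference family.*** Let $\varphi=\eta+f-\bar X$, where $\eta\in\mathbb R$ is called the *level*. We treat three cases together, and attach a number $w$ to each.

**(G)** *Glassy phase*, with $\beta\le t^3$ for the moment. Let $\nu$ be uniform probability on the lattice, $n=t$, $w=-3/(2t)$, and

$$Z(\varphi)=\sum_xe^{\beta v(x)},\qquad v=U+\varphi-2t+\tfrac32\ln t.$$

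**(W)** *Critical window.* Keep $\nu$ and $n$. Let $\gamma=\beta$, $w=\omega(\theta)/t$, and

$$Z(\varphi)=\sqrt t\int e^{\gamma(U+\varphi)-\gamma^2n}\,d\nu.\tag{9}$$

**(H)** *High temperature*, with $w=Q-2\in[1/t,4/t]$. Use (9) with $\nu$ Lebesgue measure, $n=T=\lceil10t\ln t\rceil$ and $U=X_T$.

In (W) and (H) put $\kappa=1-\gamma=O(t^{-1/2})$. In all cases put $T_1=T-\ell$ and

$$z_r(x)=2r-X_r(x)-\varphi(x).$$

The reference family, defined for $w=O(1/t)$ of either sign, is

$$\Lambda_w(\varphi)=e^s\int\lambda_w(z_s)\,d\nu,\qquad\lambda_w(z)=e^{-z}\sqrt{9+z^2}\,\exp\Big(\frac{wS}6\tanh\frac{z^2}S\Big),$$

with $S=t^{9/10}$. We have $-2\le(\ln\lambda_w)'\le-\frac12$. By (8), the choice of $\nu$ changes $\Lambda_w$ by a negligible relative amount w.o.p. We often write $\Lambda$ for $\Lambda_w$.

**Lemma 1.** *(i) Let $k\le T_1$ and let $A$ be an arc of length $\asymp e^{-k}$. Let $Z_A[u]$ be the contribution of $A$ to $Z$ when $z_k$ is replaced by the constant $u$. W.o.p., $Z_A[\ell/2]$ is negligible and $Z_A[-3\ell]\ge\ell$. The first assertion also holds for $\Lambda$ if $k\le s$.*

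*(ii) Both $\mathbb Ee^{-Z}$ and $\mathbb Ee^{-\Lambda}$ are negligible for $\eta\ge h$, and negligibly close to $1$ for $\eta\le-\ell$.*

*Proof.* The upper bounds on the masses follow from first moments, which are at most $t^Ce^{-u/2}$ for $u\ge0$. In (G), use $\sum e^{\beta v}\le(\sum e^v)^\beta$.

For the lower bounds, we claim that w.o.p., on a grid of mesh $\asymp e^{-n}$,

$$\max_A(U-X_k)\ge2(n-k)-\tfrac32\ln n-h/4.\tag{10}$$

Let $k'=k+\lceil2\ln\ell\rceil$. The arc $A$ contains $\ell$ subarcs of length $b_{k'}$ on which the fields $U-X_{k'}$ are independent. By (A), each has maximum at least $2(n-k')-\frac32\ln n-C$ with probability at least $\frac12$. The field $X_{k'}-X_k$ has variance $O(\ln\ell)$, so it exceeds $-h/8$ throughout $A$ w.o.p. This proves (10). The same proof applies to $U=X_n$ for any $n\in[s,t^2]$.

The point given by (10) alone yields $Z_A[-3\ell]\ge\ell$. In (H), use (8) on an interval of length $e^{-n-\ell}$ around it. With $k=0$, (10) also proves (ii) for $Z$ in case (G). In case (H), (ii) follows from conditional Jensen and (B), since $\Gamma(1-\gamma^2)\asymp\sqrt t$.

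It remains to prove (ii) for $\Lambda$ and in case (W). Let $m\in[s,2t]$ be an integer, $\hat z_r=2r-X_r-h/4$, and

$$D_m=e^m\int e^{-\hat z_m}(1+|\hat z_m|)\,e^{-\hat z_m^2/8m}\,dx.$$

W.o.p. some point of a grid of mesh $\asymp e^{-2m}$ satisfies $\hat z_{2m}\le\frac32\ln2m$ and has $\hat z_r>-L/2$ at all integer times $r\le2m$. The first property is (10). The second holds at all points, by (8) and a union bound.

Condition on the noise up to scale $m$. By Girsanov's formula and the reflection bound (15) below, a given grid point has both properties with probability at most

$$e^{-m-\hat z_m}\big[CL^3(1+|\hat z_m|)e^{-\hat z_m^2/8m}+\text{negligible}\big].$$

Summing over the grid and using (8), we get $D_m\ge cL^{-3}$ w.o.p.

For $\eta\ge h$ we have $\varphi\ge h/4+h/3$ w.o.p., and so $\Lambda\ge ce^{h/6}D_s\ge\ell$.

In case (W), replace $\varphi$ by this lower bound and extend $U$ to a step function. Kahane's convexity inequality [14] allows us to replace $U$ by $X_m$, $m=\lceil t\rceil$, plus an independent Gaussian of bounded variance. The same conclusion follows, because $\sqrt t\,e^{\kappa z}\ge c(1+|z|)e^{-z^2/8m}$. ∎

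Let $Z^\pm$ and $\Lambda_w^\pm$ be built from $\pm\mathcal W$ and $f_\pm$. Define the *centre* of $Z$ as

$$\mu=-\ell+\int_{-\ell}^h\mathbb Ee^{-Z}\,d\eta\qquad(f=0),$$

and define the centre $\mu_w$ of $\Lambda_w$ likewise. Then, with $P=P_{M,\beta}$ or $P_\gamma$ according to the case,

$$P=\mathbb Ee^{-Z^+-Z^-}+O(t^{-3/2})\quad\text{at levels }\eta_\pm=\mu-u_\pm.\tag{11}$$

Indeed, with the exact field in place of $U-\bar X$, the expectation $\mathbb Ee^{-Z}$ is the probability that $\mathrm{const}-y_+\ge\eta$. The centre is the mean of this variable clipped to $[-\ell,h]$. Clipping has a negligible effect, by Lemma 1(ii), or by (B) for the chaos.

Only the truncation at scale $T$ in (H) needs an estimate. Let $\mathcal M$ be the chaos of $X$, and tilt the law by $e^{\gamma X(x)}$. Jensen's inequality given $X_k$ bounds the $\kappa$-th moment of the mass at distance $\asymp e^{-k}$ from $x$ by

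$$Ce^{\kappa(\gamma^2-1)k+\kappa^2\gamma^2k}\le Ce^{-\kappa^2k}.$$

Cut $\mathbb T$ into an even number of arcs $I$ with lengths in $[b_T,2b_T]$. Summing over $k\ge T$ gives

$$\sum_I\mathbb E\mathcal M(I)^{1+\kappa}\le C\kappa^{-2}e^{-\kappa^2T}\le Ct^{-4}.$$

Given the noise up to scale $T$, the truncation errors on the arcs are centred, and those on arcs of equal parity are independent. By the von Bahr–Esseen inequality [15], their sum is $O(t^{-3})$ in $L^1$. The remaining prefactor is $\tilde O(\sqrt t)$ w.o.p. for $\eta\le h$, so (11) follows.

***Comparison with the reference family.*** Let $\Psi$ be $1$, $e^{-Z^-}$ or $e^{-\Lambda^-}$, at a level at most $h$. For $a_1,a_2\in[-2\ell,0]$ set

$$G(a_1,a_2,\eta)=\mathbb E\big[\Psi\,e^{-Z(\varphi+a_1)-\Lambda_w(\varphi+a_2)}\big],$$

where $w$ is the number attached to $Z$.

**Lemma 2.** *For $\eta\in[-\ell,h]$ and $i=1,2$,*

$$\partial_{a_i}G=\alpha_iR+\tilde O(t^{-11/10}).\tag{12}$$

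*Here $R\lesssim1$ does not depend on $i$. The numbers $\alpha_i\lesssim1$ do not depend on $\eta$, $f$ or $\Psi$.*

*Proof. Step 1: reduction to a Brownian motion.* For $x$ in the support of $\nu$, let $\mathbb Q_1$ and $\mathbb Q_2$ be the probability laws tilted by $e^{U(x)}$ and $e^{X_s(x)}$. Write $z_r=z_r(x)$, and include the shifts $a_i$ in $Z$, $v$ and $\Lambda$. Differentiation gives

$$-\partial_{a_i}G=e^{a_i}\int\nu(dx)\,\mathbb E_{\mathbb Q_i}\big[e^{\varphi(x)}H_i\,\Psi e^{-Z-\Lambda}\big].\tag{13}$$

Here $H_2=-e^{z_s-a_2}\lambda_w'(z_s-a_2)$, and

$$H_1=\begin{cases}c\,t^{3/2}\,\beta\exp\big((\beta-1)v(x)-e^{\beta v(x)}\big)&\text{in (G)},\\[2pt] c\sqrt t\,\exp\big(\kappa(2n-U(x)-\varphi(x))-\kappa^2n\big)&\text{in (W), (H)}.\end{cases}$$

In (G) with $i=1$, the term of site $x$ has been moved from $Z$ into $H_1$. The constants $c$ are bounded and independent of $\eta,f,\Psi$. The second moment of $e^{\varphi(x)}H_i$ is at most $t^C$, so events of negligible probability may be discarded in (13).

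Define

$$B_k=\{r>k,\ |x'-x|\le2b_k\},\qquad I_k=\{|x'-x|\le3b_k\},\qquad A_k=I_{k-1}\setminus I_k.$$

Let $\mathcal O_k$ be generated by the noise outside $B_k$. For $r\ge\ell$, the process $z_r$ is a driftless Brownian motion with variance $2$ per unit time in this filtration. This holds up to time $T$ under $\mathbb Q_1$ and up to time $s$ under $\mathbb Q_2$. The two laws agree on $\mathcal O_s$.

Let $\pi_k$ be the factor of $e^{-Z-\Lambda}$ coming from the shell $A_k$, except that the whole $\Lambda$-mass of $I_s$ is put into $\pi_s$. Then $\pi_k$ is $\mathcal O_k$-measurable. We use shells up to $T_1$ for $i=1$ and up to $s$ for $i=2$. Let $\pi_*$ be the factor coming from the $Z$-mass of the remaining central arc.

Call a variable *local at $k$* if it is a function of $z_{k-\ell}$ and of the noise in $B_{k-\ell}\setminus B_k$, translated by $-x$. The function is not allowed to depend on $x,\eta,f,\Psi$.

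Put $k_j=\lceil t^{j/20}\rceil$, so that $k_{16}=s$. Each of the following changes costs a negligible error in (13).

1. For $k>k_2$, replace $X_{k-\ell}+\varphi$ in $\pi_k$ by its value at $x$. Do the same in $\pi_*$, with the last shell index. This is justified by (8), which survives the tilts. Now $\pi_k$ is local at $k$.

2. For $k>\ell$, set $\pi_k=1$ if $\min_{[k-1,k]}z\ge L$, and $\pi_k=0$ if this minimum is at most $-L$. Indeed, w.o.p. $z_k(\cdot)$ differs from that minimum by $O(\ell)$ on $I_{k-1}$. The field $U-X_k$ on $A_k$ is not tilted, so Lemma 1(i) applies.

3. Set $\pi_*=1$ if $z\ge L$ at the last shell index, except in (G) with $i=1$. The tilt raises the remaining fine field by at most $C\ell$, so Lemma 1(i) applies again.

4. Remove from $\Psi$ the mass of $I_{k_2}$. On that arc the analogue of $z_{k_2}$ for $-\mathcal W$ exceeds $3k_2$ w.o.p., and the tilt raises the reversed fine field by at most $C\ell$.

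After these changes,

$$\mathbf 1\Big\{\min_{[k',k]}z\ge L\Big\}\le\prod_{k'<j\le k}\pi_j\le\mathbf 1\Big\{\min_{[k',k]}z>-L\Big\}.\tag{14}$$

For $k\ge k'\ge k_2$, define

$$K_i(k)=\mathbb E_{\mathbb Q_i}\Big[H_i\pi_*\prod_{j>k}\pi_j\,\Big|\,\mathcal O_k\Big],\qquad\mathcal T_{k',k}J=\mathbb E_{\mathbb Q_1}\Big[J\prod_{k'<j\le k}\pi_j\,\Big|\,\mathcal O_{k'}\Big].$$

Then $K_i(k)$ is local at $k$, and $\mathcal T_{k',k}$ maps variables local at $k$ to variables local at $k'$. For $k\le s$ we have $K_i(k)=\mathcal T_{k,s}K_i(s)$, with the *same* operator for both values of $i$. We use the norms

$$\|J\|_k=\sup_{z_k>-L}\frac{|J|}{N_k(z_k)},\qquad N_k(z)=\sqrt k\,e^{|z|/\sqrt k},$$

where the supremum is also over the noise. Note that $\||z|^j\|_k\le C_jk^{(j-1)/2}$.

*Step 2: hard walls.* Let $p_\tau(u)=(4\pi\tau)^{-1/2}e^{-u^2/4\tau}$. For $u,u'\ge0$, the kernel killed at zero satisfies

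$$p_\tau^+(u,u')=p_\tau(u-u')-p_\tau(u+u')\le C\tau^{-3/2}uu'e^{-(u-u')^2/4\tau}.\tag{15}$$

Let $J$ be local at $k$, with $|J|\le N(z_k)$ on $\{z_k>-L\}$ for some function $N$. Put $\tau=k-\ell-k'$ and $z=z_{k'}$. By locality,

$$\bar J(u')=\mathbb E\Big[J\,\mathbf 1\Big\{\min_{[k-\ell,k]}z\ge L\Big\}\,\Big|\,z_{k-\ell}=u'+L\Big]$$

is a deterministic function that does not depend on $\eta,f,\Psi$. By (14),

$$\mathcal T_{k',k}J=\int_0^\infty p^+_\tau\big((z-L)_+,u'\big)\bar J(u')\,du'+\mathrm{Err}.\tag{16}$$

The error comes from paths whose minimum $m$ lies in $(-L,L)$. The joint density of the minimum and the endpoint gives

$$|\mathrm{Err}|\le2\int_{-L}^{\min(L,z)}dm\int_m^\infty|p'_{k-k'}(z+z'-2m)|\,N(z')\,dz'.\tag{17}$$

*Step 3: the cubic term.* Write $z_+=\max(z,0)$. We claim that

$$\Big\|K_i(s)-c_i\Big(z_++\frac w6z_+^3\Big)\Big\|_s\lesssim t^{-2/5},\tag{18}$$

where $c_2=1$, and $c_1\lesssim1$ does not depend on $\eta,f,\Psi$. The exponent arises from $s^{-1/2}\asymp(s/t)^2\asymp t^{-2/5}$.

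For $i=2$, expand $H_2$. The error is $\tilde O(1+z^2/t+|z|^5/t^2+|z|^7/(tS^2))$, which has the required norm.

Take $i=1$ in case (W) or (H). Then $\mathbb E[H_1|\mathcal O_{T_1}]=c\sqrt t\,e^{\kappa z_{T_1}-\kappa^2T_1}$, with a new bounded constant $c$. Let $\tau=T_1-s$. By (14), $K_1(s)$ lies between the two quantities

$$c\sqrt t\,e^{-\kappa^2s\pm\kappa L}\,\Delta\big((z\mp L)_+\big),$$

where

$$\Delta(u)=\chi(u)-\chi(-u),\qquad\chi(u)=\tfrac12e^{\kappa u}\operatorname{erfc}\Big(-\kappa\sqrt\tau-\frac u{2\sqrt\tau}\Big).$$

The function $\Delta$ is odd, and $|\Delta^{(j)}(u)|\le C_jt^{-j/2}e^{|\kappa u|}$. From $\chi'=\kappa\chi+e^{-\kappa^2\tau}p_\tau$ we get

$$\frac{\Delta'''(0)}{\Delta'(0)}=\frac{\omega(-\kappa\sqrt\tau)}\tau,$$

with $\omega$ as in (1). This ratio is $w+O(s/t^2)$ in case (W), and $\kappa^2+O(t^{-4})=w+O(t^{-3/2})$ in case (H). Taylor's formula with fifth-order remainder gives (18).

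Now take $i=1$ in case (G). Given $\mathcal O_{T_1}$, the variable $v(x)$ is Gaussian with mean $-z_{T_1}+O(\ell)$ and variance $\asymp\ell$. Moreover

$$\int\beta e^{(\beta-1)v-e^{\beta v}}dv=\Gamma(1-1/\beta)\le C.$$

Thus $K_1(T_1)\le Ct^{3/2}$. It is negligible for $|z_{T_1}|>L$, and we set it to zero there. By (14) and (15),

$$0\le K_1(T_1-s)\lesssim t^{3/2}s^{-1}e^{-z^2/9s}.$$

Apply (16) to $J=K_1(T_1-s)$ with $k'=s$. Then $\tau=t-O(s)$ and $\bar J(u')\lesssim t^{3/2}s^{-1}e^{-u'^2/10s}$. Since $|p'_\tau(u)|\le C|u|\tau^{-3/2}$, the bound (17) gives $\mathrm{Err}\lesssim1+|z|/\sqrt s$. In the main term use

$$p_\tau^+(u,u')=\frac{uu'}{2\sqrt\pi\,\tau^{3/2}}\Big[e^{-u'^2/4\tau}\Big(1-\frac{u^2}{4\tau}\Big)+O\Big(\frac{u^4+u^2u'^2}{\tau^2}\Big)\Big].$$

With $u=(z-L)_+$, the integral equals

$$c_1\Big(u-\frac{u^3}{4t}\Big)+\tilde O\Big(\frac{u^5+su^3}{t^2}\Big),\qquad c_1\lesssim1.$$

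This is (18) with $w=-3/(2t)$.

*Step 4: loss of memory.* Let $3\le j\le16$, $k=k_j$, $k'=k_{j-1}$ and $\mathcal T=\mathcal T_{k',k}$. Suppose $\|J\|_k\le1$. Then (17) gives $|\mathrm{Err}|\le CL$.

The main term in (16) is $\psi((z-L)_+)$, where $\psi$ is the heat evolution of the odd extension of $\bar J$. Hence $\psi$ is odd, $|\psi'(0)|\le C$, and $|\psi'''(u)|\le Ck^{-1}e^{|u|/\sqrt k}$.

Put $c(J)=\psi'(0)$. Since $k'^{-1/2}+k'/k\le Ct^{-1/20}$, we obtain for every local $J$

$$\|\mathcal TJ-c(J)z_+\|_{k'}\lesssim t^{-1/20}\|J\|_k,\qquad|c(J)|\le C\|J\|_k.\tag{19}$$

Optional stopping and (14) give $(z-L)_+\le\mathcal Tz_+\le(z+L)_+$. Starting from (18), induction therefore shows that $\|K_2(k_j)-z_+\|_{k_j}\lesssim t^{-1/20}$ for every $j$. So (19) remains true with $K_2(k')$ in place of $z_+$.

Start with $J=K_1(s)-c_1K_2(s)$, whose norm is $\tilde O(t^{-2/5})$. At each step, apply $\mathcal T$ and subtract $c(J)K_2(k')$. After fourteen steps,

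$$\|K_1(k_2)-c_*K_2(k_2)\|_{k_2}\lesssim t^{-2/5-14/20}=t^{-11/10}.$$

The number $c_*\lesssim1$ was computed from local variables only, so it does not depend on $\eta,f,\Psi$.

Let $\Pi$ be the product of the modified $\Psi$ and all factors coming from outside $I_{k_2}$. It is $\mathcal O_{k_2}$-measurable, and $0\le\Pi\le\mathbf 1\{\min_{[\ell,k_2]}z>-L\}$. Integrating the density in (17) over all $m>-L$ gives

$$\mathbb E_{\mathbb Q_i}\big[e^{\varphi(x)}\Pi N_{k_2}(z_{k_2})\big]\le C\,\mathbb E_{\mathbb Q_i}\big[e^{\varphi(x)}(L+|z_\ell|)e^{|z_\ell|/\sqrt{k_2}}\big]\lesssim1,$$

because $e^h=t^{o(1)}$. Thus (12) holds with

$$R=-\int\nu(dx)\,\mathbb E_{\mathbb Q_2}[e^{\varphi(x)}\Pi K_2(k_2)],\qquad\alpha_1=c_*e^{a_1},\qquad\alpha_2=e^{a_2}.\qquad∎$$

***Joint min–max distribution.*** We now prove the Theorem. Move $a=(a_1,a_2)$ along two segments, from $(0,-2\ell)$ through $(0,0)$ to $(-2\ell,0)$.

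Let $G^0$ and $R^0$ correspond to $\Psi=1$ and $f=0$. Put

$$\mu(a)=-\ell+\int_{-\ell}^hG^0\,d\eta,\qquad\bar R=\int_{-\ell}^hR^0\,d\eta.$$

Write $\simeq$ for equality up to $\tilde O(t^{-11/10})$. Since $\partial_\eta=\partial_{a_1}+\partial_{a_2}$, Lemmas 1(ii) and 2 give

$$(\alpha_1+\alpha_2)\bar R\simeq-1,\qquad\partial_{a_i}\mu\simeq\alpha_i\bar R.$$

The $\alpha_i$ are the same for all $\eta,f,\Psi$. Therefore

$$\frac{\partial}{\partial a_i}\big[G(a,\mu(a)-u)\big]\simeq\alpha_iR\,\big[1+(\alpha_1+\alpha_2)\bar R\big]\simeq0.$$

The conclusion also holds if $\mu(a)-u\notin[-\ell,h]$. There $|\partial_{a_i}G|\le Ct^3\,\mathbb E[(Z+\Lambda)e^{-Z-\Lambda}]$, which is negligible by Lemma 1(ii).

At each end of the path, the partition function shifted by $-2\ell$ can be dropped, again by Lemma 1(ii). Integrating along the path thus replaces $Z^+$ by $\Lambda_w^+$, each at its own centre. We then replace $Z^-$ by $\Lambda_w^-$ in the same way. If the level in $\Psi$ exceeds $h$, both sides of a replacement are negligible. With (11), we obtain

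$$P\simeq\Theta_t(w):=\mathbb Ee^{-\Lambda_w^+-\Lambda_w^-}\quad\text{at levels }\mu_w-u_\pm.\tag{20}$$

This extends to $t^3<\beta\le\infty$. Changing $\beta$ to $t^3$ moves $y_\pm$ by $O(t^{-2})$ w.o.p., and $\Theta_t$ is uniformly Lipschitz in $u_\pm$.

Unlike the high-temperature law, $\Theta_t(w)$ is defined and smooth on both sides of $w=0$. We have $|\partial_w^j\partial_z^m\lambda_w|\le C_{j,m}S^j\lambda_w$, and every function $x^je^{-x}$ is bounded on $\mathbb R_+$. Hence $\partial_w^j\mu_w\lesssim S^j$ and $\Theta_t^{(j)}\lesssim S^j$.

Let $\mathcal P_t$ be the Taylor polynomial of $\Theta_t$ at zero of degree ten. Since $(S/t)^{11}=t^{-11/10}$, equation (20) becomes

$$P_{M,\beta}=\mathcal P_t(\omega/t)+O(t^{-\sigma}),\qquad P_\gamma=\mathcal P_t(Q-2)+O(t^{-\sigma}).\tag{21}$$

The second relation holds for every large real $t$ and every $Q-2\in[1/t,4/t]$.

For $t\le t'\le2t$, the polynomials $\mathcal P_t$ and $\mathcal P_{t'}$ therefore differ by $O(t^{-\sigma})$ on $[1/t,2/t]$. Their coefficients of degree $j$ differ by $O(t^{j-\sigma})$. Sum this over dyadic values of $t$. The coefficients of degrees $0$ and $1$ converge to limits $P^{(0)}$ and $P^{(1)}$, with errors $O(t^{-\sigma})$ and $O(t^{1-\sigma})$. Those of degree $j\ge2$ are $O(t^{j-\sigma})$. Thus

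$$\mathcal P_t(w)=P^{(0)}+wP^{(1)}+O(t^{-\sigma})\qquad\text{for }w=O(1/t),$$

which proves (2) and (3).

For moments, note that $|y_\pm|\le2\ell$ w.o.p., and that every fixed moment is at most $t^C$. A mixed moment is therefore, up to a negligible error, an integral of the distribution function over $[-2\ell,2\ell]^2$ and its boundary. Integrating (21) costs only a power of $\ell$, and the same dyadic argument applies. ∎

***Cumulants and the lower bound.*** Equation (6) is the moment statement for $y_+y_-$.

By (B), at inverse temperature $\gamma<1$ the variable $y_+(0)$ is a centred copy of $\gamma g_-+g_+/\gamma$. Its $j$-th cumulant is

$$(j-1)!\,\zeta(j)(\gamma^j+\gamma^{-j})=(j-1)!\,\zeta(j)\big(2+j^2(Q-2)\big)+O((Q-2)^2).$$

Cumulants are polynomials in moments, so the Theorem applies to them. Subtracting the cumulant of $g_+/\beta$ gives (5).

Let $A_0(u)$ and $A_1(u)$ be the coefficients in (2) for the marginal law with $f=0$. By the explicit law above, they are smooth, and $A_0',A_0'',A_1$ decay exponentially. The functions $A_0'$ and $uA_0'$ generate affine changes of variable, which preserve skewness. In the direction $A_1$, the logarithm of the skewness has derivative $\frac92-3\ne0$. Hence $A_0'$, $uA_0'$ and $A_1$ are linearly independent.

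Suppose (7) fails. Along a subsequence, the distribution function of the centred maximum is then within $o(1/t)$ of some $A_0(a+bu)$. By (3), $(a,b)\to(0,1)$, and

$$\Big\|aA_0'+(b-1)uA_0'+\frac3{2t}A_1\Big\|_\infty=o\big(|a|+|b-1|+1/t\big).$$

This contradicts linear independence and proves (7).

***Edwards–Anderson order parameter.*** For $|\epsilon|\le1$, let $\Phi(\epsilon)=\mathbb Ey_+(\epsilon\cos2\pi x)$. Its derivatives are averaged Gibbs cumulants of a bounded function, so $|\Phi^{(j)}|\le C_j\beta^{j-1}$. Rotation invariance gives

$$\Phi_{M,\beta}''(0)=\tfrac\beta2(1-q_{M,\beta}).$$

By (B), the high-temperature counterpart is $\Phi_\gamma''(0)=1/(2Q)$.

Choose $\gamma_1,\gamma_2$ with $Q=2+1/t$ and $Q=2+2/t$. By the Theorem,

$$\delta=\Phi_{M,\beta}-(2-\omega)\Phi_{\gamma_1}-(\omega-1)\Phi_{\gamma_2}$$

is $O(t^{-\sigma})$ uniformly on $[-1,1]$, for every $\sigma<11/10$. The Landau–Kolmogorov inequality gives, for any $j>2$,

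$$|\delta''(0)|\le C_j\big(\|\delta\|_\infty^{1-2/j}\|\delta^{(j)}\|_\infty^{2/j}+\|\delta\|_\infty\big).$$

Taking $j$ large, we get $\delta''(0)=O(t^{-\sigma})$ for every $\sigma<11/10$. Hence

$$\beta(1-q_{M,\beta})=\frac{2-\omega}{2+1/t}+\frac{\omega-1}{2+2/t}+O(t^{-\sigma})=\frac12-\frac\omega{4t}+O(t^{-\sigma}),$$

which is (4). ∎

***Conclusion.*** The first-order extrapolation in $1/\ln M$ used in [1] is asymptotically correct in the glassy phase and at criticality. Its coefficients all come from one substitution, $Q=2+\omega/\ln M$, and they are nonzero for the EA parameter and for every cumulant of order at least two.

We have not treated the range $(\ln M)^{-1/2}\ll\beta-1\ll1$, and the exponent $11/10$ is probably not optimal. Nor have we proved the partition series of [1], so $\Sigma_1$ is identified only as a derivative of the high-temperature covariance.

If that series is accepted, a rough summation gives $1/\ln M$ slopes of about $0.42$ for the covariance and $-3.5$ for the standard deviation of the span. The fitted values in [1] are $0.89$ and $-3.29$. We do not resolve the first discrepancy; those fits use $\ln M<14$, where our error bound gives no control.
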